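# Offline Equilibrium Learning from Preferences Is NP-hard under Unilateral Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational complexity of offline multi-agent reinforcement learning from human feedback (MARLHF), with clean or $\epsilon$-corrupted data. When rewards are observed, unilateral coverage suffices to solve two-agent zero-sum Markov games in polynomial time. We prove that this fails for preferences. Finding a coarse correlated equilibrium of constant accuracy is NP-hard, although polynomially many samples suffice. This holds in tabular, turn-based, zero-sum games with known dynamics, as soon as the data is pooled from two Markov behavior policies. It follows that corruption alone can turn a polynomial-time problem into an NP-hard one. We then locate the boundary of this hardness. With one Markov behavior policy and step-wise reward parameters, we obtain an $O(\sqrt\epsilon)$ Nash gap in two-agent zero-sum linear games in polynomial time. We obtain the same for arbitrary behavior policies if the data also covers one change of the deviating agent. With three agents, the problem is NP-hard even under that stronger condition.

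## 1 INTRODUCTION

In offline MARLHF, a learner must find an equilibrium of a Markov game from logged comparisons between trajectories (Zhang et al., 2024). The standard requirement on the log is *unilateral coverage*: it represents one Nash equilibrium (NE) and all single-agent deviations from it.

Nika et al. (2026) study this problem under data corruption. Their NE algorithms search over all policies, so they relax the goal to a coarse correlated equilibrium (CCE) to gain efficiency. There are good reasons to expect this to work. CCEs of a known game are easy to compute. Two-agent zero-sum games are efficiently learnable under unilateral coverage from observed rewards (Cui and Du, 2022a; Zhong et al., 2022), and robust versions exist (Nika et al., 2024). Single-agent learning from corrupted preferences reduces to convex optimization (Mandal et al., 2025). We show that the combination of preferences and an opponent is nevertheless intractable.

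**Challenges.** Preferences can determine a sum of rewards without determining its terms. An opponent who chooses when to stop can then profit from any uncertain reward that is not cancelled later. Turning this into a hardness proof requires an unusual dataset. It must cover an equilibrium that encodes an NP witness, yet be sampled without knowing the witness. Conversely, an efficient algorithm must turn uncertainty about whole trajectories into local penalties, without knowing which equilibrium is covered.

**Our approach.** For hardness, we pool two Markov policies whose mixture covers every trajectory along which the uncertain rewards cancel. For the algorithms, we treat the axes of the reward confidence ellipsoid as auxiliary rewards and penalize changes in their predicted totals. Our contributions, summarized in Table 1, are as follows.

- First, we prove that CCE learning under unilateral coverage is NP-hard at constant accuracy, for any efficiently executable output policy (Theorem 3.1). The obstacle is purely computational (Proposition 4.1), and an attacker can create it (Corollary 3.2).
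- Next, we give a robust polynomial-time NE algorithm under unilateral coverage for one unknown Markov behavior policy (Theorem 4.2). Its cost does not depend on the number of states.
- Finally, we allow any behavior policy under *relay coverage*, in which the deviating agent may change once (Theorem 5.1).

| Agents | Behavior policy | Reward parameter | Coverage | Complexity |
|---|---|---|---|---|
| 2 | mixture of two Markov | tabular | unilateral | NP-hard |
| 2 | one Markov | shared by all steps | unilateral | NP-hard |
| 2 | one Markov | step-wise | unilateral | polynomial |
| 2 | arbitrary | either | relay | polynomial |
| 3 | mixture of two Markov | either | relay | NP-hard |

*Table 1: Results for zero-sum games. Hardness is for CCE with clean data. The algorithms find an NE from corrupted data.*

## 2 PRELIMINARIES

### 2.1 Markov Games

A game has $n$ agents, a finite state set $S$, joint actions $A=A_1\times\dots\times A_n$, steps $h=0,\dots,H-1$, kernels $P_h$ and an initial state $s_0$. A history is $\tau_h=(s_0,a_0,\dots,s_h,a_h)$, and a trajectory is $\tau=\tau_{H-1}$.

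**Policies and equilibria.** A general policy $\pi$ maps a shared random seed and the play so far to a joint action. Agent $i$'s expected return is $V_i^\pi$. In a *unilateral deviation* $(\pi_i',\pi_{-i})$, agent $i$'s action is overwritten by a rule that sees the play but not the seed. Let $V_i^{\dagger,\pi_{-i}}$ be the best return agent $i$ can obtain in this way, and let
$$\mathrm{Gap}(\pi)=\sum_i\big(V_i^{\dagger,\pi_{-i}}-V_i^\pi\big).$$
This is the CCE gap. It is the Nash gap when the agents randomize independently. An NE is *perfect* if it is an equilibrium of every subgame.

**Linear Markov games.** There is a known feature map $\phi:S\times A\to\mathbb R^d$ with $\|\phi\|\le1$. Rewards are $\phi^\top\theta^*_{i,h}$ with $\|\theta^*_{i,h}\|\le\sqrt d$. For every $V:S\to\mathbb R$, we have $P_hV=\phi^\top\xi_h(V)$ with $\|\xi_h(V)\|\le\sqrt d\,\|V\|_\infty$. Write $\phi_h=\phi(s_h,a_h)$.

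Two conventions for the trajectory feature $\Phi(\tau)\in\mathbb R^p$ are in use.

- *Step-wise* (Zhang et al., 2024; Mandal et al., 2025): $\Phi(\tau)=(\phi_0,\dots,\phi_{H-1})$. Set $p=Hd$ and $L=\sqrt H$.
- *Shared*: the reward parameter is the same at all steps, and $\Phi(\tau)=\sum_h\phi_h$, the formula written by Nika et al. (2026). Set $p=d$ and $L=H$.

For $v\in\mathbb R^p$, let $v_h$ be its $h$-th block, or $v$ itself in the shared case. Put $v(\tau)=v^\top\Phi(\tau)$. In both cases, $\sum_h|\phi_h^\top v_h|\le L\|v\|$ and $L\|\theta_i^*\|\le H\sqrt d$.

### 2.2 Preference Data

The clean data consists of $m$ i.i.d. triples $(\tau,\tau',o)$. The two trajectories are drawn independently from behavior policies $\mu$ and $\mu_{\rm ref}$. Given them, the labels are independent, and $o_i=1$ with probability $\sigma(\theta_i^*(\tau)-\theta_i^*(\tau'))$, where $\sigma$ is the sigmoid.

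We assume a known bound $B$ on the absolute return difference of clean pairs, and set $\iota=1/\sigma'(B)$. All our hard instances have $B\le1$. A *mixture* of policies selects one of them at the start of each trajectory.

### 2.3 Corruption Model

An attacker sees the clean data and replaces up to $\epsilon m$ triples with arbitrary state-action sequences and labels. The learner receives the result, $D=\{(\tau^k,\tau'^k,o^k)\}_{k=1}^m$.

### 2.4 Data Coverage

Let $\Sigma_\pi(h)=\mathbb E_\pi[\phi_h\phi_h^\top]$. Let $\Sigma^-_{\pi,\pi'}$ be the second moment matrix of $\Phi(\tau)-\Phi(\tau')$ for independent $\tau\sim\pi$ and $\tau'\sim\pi'$. Given $C_R,C_P\in(0,1]$, call $\pi$ *covered* if
$$\Sigma^-_{\nu,\nu'}\succeq C_R\,\Sigma^-_{\pi,\nu'}\ \text{ for all }\nu,\nu'\in\{\mu,\mu_{\rm ref}\},\qquad \Sigma_\mu(h)\succeq C_P\,\Sigma_\pi(h)\ \text{ for all }h.$$

**Assumption 1 (Unilateral Coverage; Nika et al., 2026).** There is a Markov NE $\pi^*$ all of whose unilateral deviations are covered.

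**Assumption 2 (Relay Coverage).** There is a Markov NE $\pi^*$ with the following property. For any two unilateral deviations $\pi,\pi'$ from $\pi^*$ and any $h$, the policy that follows $\pi$ before step $h$ and $\pi'$ from step $h$ on is covered.

Relay coverage never involves two agents deviating at the same step. We will repeatedly use the identity
$$v^\top\Sigma^-_{\pi,\mu}v=\mathbb E_\pi\big(v(\tau)-\mathbb E_\mu v\big)^2+\mathrm{Var}_\mu(v).\tag{1}$$

## 3 HARDNESS OF CCE LEARNING UNDER UNILATERAL COVERAGE

We reduce from set splitting. An instance lists $J$ subsets of $\{1,\dots,N\}$, each with two to four elements. A vector $z\in\{0,1\}^N$ *splits* a set if it is not constant on it. The instance is *satisfiable* if some $z$ splits every set. For each constant $c>7/8$, it is NP-hard to distinguish satisfiable instances from those in which no $z$ splits more than a $c$-fraction of the sets (Håstad, 2001).

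### 3.1 Construction

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and let $e_0=0$. Each move carries a *charge* in $\mathbb R^N$, which is zero unless specified. For a hidden $w\in\{\pm e_1,\dots,\pm e_N\}$, agent 1 receives $\langle w,\text{charge}\rangle$ and agent 2 receives its negative. The total charge of a trajectory is $\ell(\tau)$. The trajectory is *balanced* if $\ell(\tau)=0$.

**The base game.** There are three phases.

1. *Proposal.* For $t=1,\dots,N$, agent 1 proposes a bit $b_t$. Agent 2 either accepts, with charge $-b_te_t$, or stops. After a stop, play is idle until phase 3.
2. *Selection.* If all proposals were accepted, agent 2 selects a listed set $E$ using $\lceil\log_2J\rceil$ binary moves.
3. *Settlement.* For $t=1,\dots,N$, if proposal $t$ was accepted, agent 1 chooses a bit $b'_t$, with charge $+b'_te_t$. Otherwise the step is idle. At the last element of a selected set $E$, only values that make $b'$ split $E$ are allowed.

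A vertex of the game graph records the step, the number of accepted proposals, the pending proposal, the selection moves, and the bits $b'_t$ chosen so far for $t\in E$. It forgets earlier proposals, so the graph has polynomial size. All plays end at one terminal vertex.

**Colors and jumps.** Subdivide each move into two edges. If the move has charge $\pm e_t$, give the middle vertex color $t$. Put a positive charge on the first edge and a negative charge on the second. All other vertices have color $0$.

The graph now has layers $0,\dots,T$, with $T=O(N+\log J)$. To each of the layers $1,\dots,T-1$, add one dummy vertex of every color, with a single uncharged edge to the next layer. Call all edges so far *ordinary*.

An edge from $s$ to $s'$ has

- *type 1* if its charge is $0$;
- *type 2* if its charge is $e_{\mathrm{col}(s')}-e_{\mathrm{col}(s)}$.

Every ordinary edge has at least one type. For every pair $s,s'$ in consecutive layers, add one *jump* edge of each type. Jumps between vertices of the same color have both types.

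**Rounds.** Each layer is played in three turns. Agent 1 says yes or no, and then agent 2 says yes or no. If both said yes, agent 1 chooses any jump out of the current vertex. Otherwise the owner of the vertex chooses an ordinary edge.

A state is a vertex together with the answers given in the current round. The feature is the indicator of the (state, move) pair. Each state belongs to one step, so the two feature conventions agree.

A *route* is a sequence of three moves forming a round. It inherits the endpoints, charge and types of its edge. Let $\Delta$ be the largest number of routes out of a vertex.

**The data.** For $k=1,2$, let $\mu^k$ choose uniformly among the type-$k$ routes in each round. This policy is Markov, because the state records the part of the route already played. Let $\mu=\mu_{\rm ref}$ be the even mixture of $\mu^1$ and $\mu^2$.

Charges vanish under $\mu^1$ and telescope under $\mu^2$. Every logged trajectory is therefore balanced, and every label is a fair coin. The data can be sampled without knowing $w$ or a splitting vector.

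### 3.2 Theoretical guarantees

Call a learner *efficient* if its sample size and running time are polynomial in $|S|,|A|,H,d,1/C_R,1/C_P$, the inverse accuracy and the inverse failure probability. It may output any general policy that can be executed in polynomial time.

**Theorem 3.1.** *Unless $\mathrm{NP}=\mathrm{RP}$, for none of the following classes of zero-sum instances is there an efficient learner that achieves $\mathrm{Gap}\le1/200$ with probability at least $199/200$.*

*(a) There are two agents, the game is tabular and turn-based, $\mu$ is an even mixture of two Markov policies, and Assumption 1 holds.*

*(b) There are two agents, the reward parameter is shared, $\mu$ is one Markov product policy, and Assumption 1 holds.*

*(c) There are three agents, $\mu$ is an even mixture of two Markov policies, and Assumption 2 holds.*

*This is so even if $\epsilon=0$, $\mu_{\rm ref}=\mu$, the transitions are deterministic and known, rewards lie in $\{-1,0,1\}$, and $\pi^*$ is pure and perfect. Under the randomized Exponential Time Hypothesis (ETH), no learner reaches every accuracy and confidence even with an additional factor $2^{o(H)}$ in time and samples.*

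**Remark 1.** In (a), the data visits every state-move pair with inverse-polynomial probability. With observed rewards, the learner would recover the whole game and solve it exactly by backward induction. The hardness is due to the form of the feedback.

**Remark 2.** Theorem 5.1 of Nika et al. (2026) states a CCE gap bound with polynomial factors, accompanied by a quasi-polynomial running time. (Its proof carries a worst-case link constant that the statement absorbs.) Applied as stated to (b), with inverse-polynomial $\epsilon$, it would place NP in randomized quasi-polynomial time.

**Corollary 3.2.** *Let $\epsilon$ be any inverse polynomial in the size of the game. There is a family of tabular, turn-based, zero-sum instances satisfying Assumption 1 such that:*

1. *from clean data, gap $1/200$ is attainable in polynomial time;*
2. *from $\epsilon$-corrupted data, polynomially many samples suffice for gap $\mathrm{poly}(\text{size})\cdot\sqrt\epsilon$, where this last polynomial does not depend on $\epsilon$;*
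3. *from $\epsilon$-corrupted data, no efficient learner attains gap $1/200$ with probability $199/200$, unless $\mathrm{NP}=\mathrm{RP}$.*

The proofs are in Appendix A.

## 4 ROBUST NE LEARNING FROM ONE MARKOV BEHAVIOR POLICY

In Sections 4 and 5, the game is two-agent and zero-sum, and $\theta^*=\theta_1^*$. We write $\mathrm{val}$ for the value of a matrix game, and $\mathrm{Clip}_M$ for truncation to $[-M,M]$. Fix an accuracy parameter $\rho\in(0,1]$ with $\rho\ge2\sqrt\epsilon$.

### 4.1 Algorithm

**Estimation.** Let $x_k=\Phi(\tau^k)-\Phi(\tau'^k)$ and $y_k=\mathbf 1[o^k_1=1]$. Let $s_h^k$ and $\phi_h^k$ be the states and features of $\tau^k$. Define
$$\Lambda=\frac1m\sum_kx_kx_k^\top+4L^2\rho^2I,\qquad \Lambda_h=\frac1m\sum_k\phi_h^k(\phi_h^k)^\top+\rho^2I.$$
Let $\bar\sigma$ equal $\sigma$ on $[-B,B]$ and continue linearly with slope $1/\iota$ outside. The estimate $\widehat\theta$ is the zero of
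$$G(\theta)=\frac\iota m\sum_k\big(\bar\sigma(x_k^\top\theta)-y_k\big)x_k+4L^2\rho^2\theta,$$
which is the gradient of a strongly convex function. For the transitions, set
$$\widehat P_hV(s,a)=\phi(s,a)^\top\Lambda_h^{-1}\frac1m\sum_k\phi_h^kV(s_{h+1}^k),\qquad \gamma_h(s,a)=9\sqrt d\,\rho\,\|\phi(s,a)\|_{\Lambda_h^{-1}}.$$
Put $K=4\iota+10H\sqrt d$ and $M=2K\sqrt p$.

**Probes.** Let $u^1,\dots,u^p$ be the columns of $\rho\Lambda^{-1/2}$. The $j$-th *probe* is the known reward $r_h^j=\phi_h^\top u_h^j$. Since $\|u^j\|\le1/(2L)$, we always have $\sum_h|r_h^j|\le1/2$. Write $r_h=(r_h^j)_j$, $r(\tau)=\sum_hr_h$ and $\widehat r=\frac1m\sum_kr(\tau^k)$.

**Algorithm 1 (`Rob-VI`).** The input is a penalty $\Gamma_h(\tau_h)\ge0$ for each step.

1. Set $V_H=0$. For $h=H-1,\dots,0$, define
$$Q_h(\tau_h)=\mathrm{Clip}_M\Big(\phi_h^\top\widehat\theta_h+\widehat P_h[V_{h+1}(\tau_h,\cdot)](s_h,a_h)-\Gamma_h(\tau_h)-M\gamma_h(s_h,a_h)\Big),$$
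$$V_h(\tau_{h-1},s)=\mathrm{val}\,Q_h(\tau_{h-1},s,\cdot).$$
These values are computed on demand.
2. Let $\widehat\pi_1$ play a maximin strategy of $Q_h(\tau_{h-1},s_h,\cdot)$.
3. Obtain $\widehat\pi_2$ in the same way, with $-\widehat\theta$ and the roles exchanged. Return $\widehat\pi=(\widehat\pi_1,\widehat\pi_2)$.

The direct choice of penalty charges the whole trajectory at the end:
$$\Gamma_{H-1}=K\|r(\tau)-\widehat r\|,\qquad\Gamma_h=0\ \text{ for }h<H-1.\tag{P1}$$
This requires exponential time. To localize it, we predict the remaining probe rewards by
$$f_h^j(y)=\mathrm{Clip}_{1/2}\Big(y^\top\Lambda_h^{-1}\frac1m\sum_k\phi_h^k\sum_{l>h}r_l^j(\tau^k)\Big),\qquad f_{-1}\equiv\widehat r.$$
We then penalize each change in the predicted total:
$$\Gamma_h=K\,\|r_h+f_h(\phi_h)-f_{h-1}(\phi_{h-1})\|.\tag{P2}$$

### 4.2 Theoretical guarantees

Below, $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors, including $\log(1/\delta)$. Define
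$$\mathcal C=H^{3/2}\sqrt d\,\big(\iota+H\sqrt d\big)\Big(\frac1{\sqrt{C_R}}+\frac{Hd}{\sqrt{C_P}}\Big).$$

**Proposition 4.1.** *Suppose Assumption 1 holds, with arbitrary behavior policies and either feature convention. If $m\ge\widetilde\Omega\big(d(|S|+Hd)\rho^{-2}\big)$, then Algorithm 1 with (P1) satisfies $\mathrm{Gap}(\widehat\pi)\le O(\mathcal C\rho)$ with probability at least $1-\delta$.*

Classes (a) and (b) of Theorem 3.1 are thus statistically easy.

**Theorem 4.2.** *Suppose Assumption 1 holds with step-wise features, and $\mu$ is Markov. It may be unknown and correlated. If*
$$m\ge\widetilde\Omega\Big(\min\big\{Hd^3|A|\rho^{-8},\ d(|S|+Hd)\rho^{-2}\big\}\Big),$$
*then Algorithm 1 with (P2) satisfies $\mathrm{Gap}(\widehat\pi)\le O(\mathcal C\rho)$ with probability at least $1-\delta$. It solves one convex program and $O(Hm^2|A|)$ matrix games. The output uses one step of memory and can be executed in time $\mathrm{poly}(m,d,H,|A|)$.*

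**Remark 3.** Taking $\rho=2\sqrt\epsilon$ gives, in polynomial time, the $\sqrt\epsilon$ dependence sought by Nika et al. (2026). By Theorem 3.1(a) and (b), neither the Markov property of $\mu$ nor the step-wise convention can be dropped.

## 5 ROBUST NE LEARNING UNDER RELAY COVERAGE

For pooled data, predictions based on $\mu$ no longer give small penalties. We replace them with minimax values.

### 5.1 Algorithm

For each $j$, solve the estimated zero-sum game whose reward is the $j$-th probe. Starting from $W_H^j=0$, set
$$W_h^j(s)=\mathrm{val}\ \mathrm{Clip}_{1/2}\big(r_h^j+\widehat P_hW_{h+1}^j\big)(s,\cdot).$$
Then run Algorithm 1 with
$$\Gamma_h(s,a)=K\big\|r_h(s,a)+\widehat P_hW_{h+1}(s,a)-W_h(s)\big\|+K\sqrt p\,\gamma_h(s,a).\tag{P3}$$

Under relay coverage, neither agent can appreciably change a probe's total by deviating from $\pi^*$, even after the other has deviated. So $\pi^*$ is nearly a saddle point of every probe game at the states that matter. The minimax values $W^j$ therefore approximate the probe values of $\pi^*$, although the algorithm never finds $\pi^*$.

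### 5.2 Theoretical guarantees

**Theorem 5.1.** *Suppose Assumption 2 holds, with arbitrary behavior policies and either feature convention. If $m\ge\widetilde\Omega(Hd^3\rho^{-2})$, then Algorithm 1 with (P3) returns a Markov product policy with $\mathrm{Gap}(\widehat\pi)\le O(\mathcal C\rho)$, with probability at least $1-\delta$. It runs in time $\mathrm{poly}(m,d,H,|A|)$. The smallest admissible $\rho$ gives*
$$\mathrm{Gap}(\widehat\pi)\le\widetilde O\Big(\mathcal C\big(\sqrt\epsilon+\sqrt{Hd^3/m}\big)\Big).$$

**Remark 4.** Suppose every unilateral deviation $\pi$ satisfies $\Pr_\pi(s_h=s)\le\kappa\Pr_{\pi^*}(s_h=s)$ for all $h$ and $s$. Then Assumption 1 suffices in Theorem 5.1, with an extra factor $\sqrt\kappa$ (Appendix C). For two agents, the hardness thus requires states that deviations reach much more often than equilibrium play.

## 6 RELATED WORK

**Preference-based offline learning.** Zhang et al. (2024) introduced offline MARLHF. They measure reward uncertainty step by step and minimize a surrogate gap over policies. Nika et al. (2026) added corruption and the trajectory-level coverage condition studied here. The single-agent methods of Mandal et al. (2025) use the convexity of the optimal value in the reward, a property that minimax values lack.

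**Outcome and process supervision.** Jia et al. (2025) showed that, for Markov behavior policies, trajectory-level feedback is statistically no harder than per-step feedback up to factors of $H$; see also Ren and Xie (2026). Theorem 4.2 builds on their observation that the Markov property localizes trajectory errors. Theorem 3.1 shows that, with an opponent and pooled data, the two kinds of feedback differ computationally.

**Offline Markov games.** Unilateral coverage and pessimistic minimax value iteration are due to Cui and Du (2022a) and Zhong et al. (2022), and Lemma B.2 follows their analysis. Cui and Du (2022b) and Zhang et al. (2023) give statistical guarantees for general-sum games. Our penalties apply potential-based shaping (Ng et al., 1999) to the reward uncertainty.

**Hardness in Markov games.** Daskalakis et al. (2023) and Foster et al. (2023) prove hardness for stationary or sparse CCEs of general-sum games. Our games are easy once their rewards are known, and the form of our output policy is unrestricted. The closest precursor of our base game is the PSPACE-hardness of multi-objective stochastic games (Chen et al., 2013). Enforcing consistency with one payoff coordinate per variable is a familiar device in that area. The new requirements here are a constant gap, a covered perfect equilibrium, and data that can be generated without the witness.

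## 7 DISCUSSION

Unilateral coverage makes zero-sum MARLHF statistically tractable, but it does not make it computationally tractable, and relaxing NE to CCE does not help. For two agents, efficiency is restored by a single Markov logging policy with step-wise parameters, or by covering one change of the deviating agent.

Our algorithms are limited to two-agent zero-sum games, and we have not optimized their polynomial factors. It remains open whether the $\rho^{-8}$ term in Theorem 4.2 can be reduced to $\rho^{-2}$.

## References

- T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, C. Wiltsche. On stochastic games with multiple objectives. *MFCS*, 2013.
- Q. Cui, S. Du. When are offline two-player zero-sum Markov games solvable? *NeurIPS*, 2022a.
- Q. Cui, S. Du. Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. *NeurIPS*, 2022b.
- C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.
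- D. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
- J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
- Z. Jia, A. Rakhlin, T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.
- D. Mandal, A. Nika, P. Kamalaruban, A. Singla, G. Radanović. Corruption robust offline reinforcement learning with human feedback. *AISTATS*, 2025.
- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- A. Nika, D. Mandal, A. Singla, G. Radanović. Corruption-robust offline two-player zero-sum Markov games. *AISTATS*, 2024.
- A. Nika, D. Mandal, P. Kamalaruban, A. Singla, G. Radanović. Corruption-robust offline multi-agent reinforcement learning from human feedback. *AISTATS*, 2026. arXiv:2603.28281.
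- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- X. Ren, T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- N. Zhang, X. Wang, Q. Cui, R. Zhou, S. Kakade, S. Du. Preference-based multi-agent reinforcement learning: Data coverage and algorithmic techniques. arXiv:2409.00717, 2024.
- Y. Zhang, Y. Bai, N. Jiang. Offline learning in Markov games with general function approximation. *ICML*, 2023.
- H. Zhong, W. Xiong, J. Tan, L. Wang, T. Zhang, Z. Wang, Z. Yang. Pessimistic minimax value iteration. *ICML*, 2022.

# Appendix

## A Proof of Theorem 3.1

We begin with three lemmas about the game of Section 3.1.

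**Lemma A.1.** *If the instance is satisfiable, then for every $w$ there is a pure, perfect Markov NE $\pi^*$ whose unilateral deviations generate only balanced trajectories.*

*Proof.* Write $w=\omega e_t$ with $\omega=\pm1$. The complement of a splitting vector is also splitting. So we can choose $z$ that splits all sets and satisfies $\omega z_t=\max(0,\omega)$.

Consider first the graph of ordinary edges. Agent 2 always stops, and selects arbitrarily. Agent 1 proposes $z$. It also settles according to $z$ whenever the recorded bits agree with $z$, which is allowed because $z$ splits every set. At the remaining settlement vertices it plays optimally.

Settling according to $z$ is optimal, because only coordinate $t$ pays and $z_t$ maximizes the payment. The value at the start of settlement is therefore $\omega z_t$ if proposal $t$ was accepted, and $0$ otherwise. At proposal $t$, accepting gives agent 1 the amount $\omega(z_t-b_t)\ge0$, and stopping gives $0$. Hence stopping is optimal for agent 2. All other decisions before settlement are ties.

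In the full game, let both agents always say no, and let agent 1 choose an optimal jump after two yeses. Every ordinary edge has a jump with the same endpoint and charge. The best jump is thus at least as good for agent 1 as ordinary play, so saying no is optimal for agent 2. Given this, agent 1's answer does not matter. By backward induction, the profile is a perfect NE.

No unilateral deviation triggers a jump. If agent 1 deviates, agent 2 stops at once and nothing is charged. If agent 2 deviates, then $b$ and $b'$ both equal $z$ on all accepted coordinates. ∎

**Lemma A.2.** *Let $\nu$ be a mixture with weight at least $1/3$ on each of $\mu^1$ and $\mu^2$. For every $v\in\mathbb R^p$, with $\varsigma^2=\mathrm{Var}_\nu(v)$, there is $g\in\mathbb R^N$ such that every trajectory of the game satisfies*
$$\big|v(\tau)-\mathbb E_\nu v-\langle g,\ell(\tau)\rangle\big|\le12T^2\Delta\,\varsigma.\tag{2}$$
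*Consequently, if both behavior policies equal $\nu$, every policy supported on balanced trajectories is covered with $C_R=1/(73T^4\Delta^2)$ and $C_P=1/(3\Delta^2)$.*

*Proof.* View $v$ as a reward. Let $v(\mathsf r)$ be its sum along a route $\mathsf r$, and let $\psi_k(s)$ be the value of $\mu^k$ from vertex $s$. We have $\mathbb E_{\mu^k}(v-\mathbb E_\nu v)^2\le3\varsigma^2$. Hence $\mathrm{Var}_{\mu^k}(v)\le3\varsigma^2$ and $|\psi_1(s_0)-\mathbb E_\nu v|\le2\varsigma$.

Because of the jumps, $\mu^k$ reaches each vertex with probability at least $1/\Delta$. It therefore uses each type-$k$ route with probability at least $\Delta^{-2}$. By orthogonality of martingale increments,
$$\mathrm{Var}_{\mu^k}(v)=\sum_{\mathsf r:\,s\to s'}\Pr\nolimits_{\mu^k}(\mathsf r)\,\big(v(\mathsf r)+\psi_k(s')-\psi_k(s)\big)^2.$$
With $\zeta=2\Delta\varsigma$, every type-$k$ route thus satisfies
$$|v(\mathsf r)+\psi_k(s')-\psi_k(s)|\le\zeta.\tag{3}$$

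Put $\chi=\psi_1-\psi_2$. A jump within one color has both types, so $\chi$ changes by at most $2\zeta$ along it. Any two vertices of the same color are joined by at most $T$ such jumps, ignoring direction. So there are numbers $\chi_0,\dots,\chi_N$ with $|\chi(s)-\chi_{\mathrm{col}(s)}|\le2T\zeta$ for all $s$.

Set $g_t=\chi_t-\chi_0$. We claim that every route satisfies
$$\big|v(\mathsf r)+\psi_1(s')-\psi_1(s)-\langle g,\mathrm{charge}(\mathsf r)\rangle\big|\le(4T+1)\zeta.$$
For type 1, this follows from (3). For type 2, add $\chi(s')-\chi(s)$ to the expression in (3), and note that $\langle g,\mathrm{charge}(\mathsf r)\rangle=\chi_{\mathrm{col}(s')}-\chi_{\mathrm{col}(s)}$. Summing over the $T$ rounds gives (2), since $T(4T+1)\zeta+2\varsigma\le12T^2\Delta\varsigma$.

If $\pi$ is supported on balanced trajectories, then (1) and (2) give $v^\top\Sigma^-_{\pi,\nu}v\le145T^4\Delta^2\varsigma^2$. Since $v^\top\Sigma^-_{\nu,\nu}v=2\varsigma^2$, this yields $C_R$. The matrices $\Sigma(h)$ are diagonal, and each state-move pair lies on a route of some type. This yields $C_P$. ∎

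For a general policy $\widehat\pi$, define its *decoding* as follows. Run $\widehat\pi$ with agent 2 overwritten so that it always says no and accepts every proposal. Output the vector $b$ of proposals.

**Lemma A.3.** *Let $\widehat\pi$ be a random policy whose law does not depend on $w$. Suppose that $\Pr(\mathrm{Gap}_w(\widehat\pi)>\alpha)\le\delta$ for each $w$. Then its decoding fails to split any given listed set $E$ with probability at most $8(\alpha+\delta)$.*

*Proof.* First fix $\widehat\pi$. Let $\Pr_E$ be the law of play when agent 2 says no, accepts everything and selects $E$. Under $\Pr_E$, the vector $b$ has the law of the decoding, and $b'$ splits $E$. Thus
$$\Pr(b\text{ does not split }E)\le\sum_{t\in E}\Pr\nolimits_E(b_t\ne b'_t).\tag{4}$$

Fix $t\in E$ and $\beta\in\{0,1\}$, and let $w=(2\beta-1)e_t$. Modify agent 2's rule so that it stops at proposal $t$ if $b_t\ne\beta$. Its return is then $\mathbf 1[b_t=\beta\ne b'_t]$. On the event $b_t=\beta$, play is unchanged. Adding the two choices of $\beta$, and displaying the dependence on $w$, we get
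$$V_2^{\dagger,\widehat\pi_{-2}}(e_t)+V_2^{\dagger,\widehat\pi_{-2}}(-e_t)\ge\Pr\nolimits_E(b_t\ne b'_t).$$

For any other agent, the corresponding sum is nonnegative, since a fixed deviation has opposite returns under $e_t$ and $-e_t$. Also $\sum_iV_i^{\widehat\pi}=0$. Therefore
$$\Pr\nolimits_E(b_t\ne b'_t)\le\mathrm{Gap}_{e_t}(\widehat\pi)+\mathrm{Gap}_{-e_t}(\widehat\pi).$$
With probability at least $1-2\delta$ over $\widehat\pi$, the right side is at most $2\alpha$. So the left side has expectation at most $2\alpha+2\delta$. Now apply (4) and $|E|\le4$. ∎

**Proof of (a).** Given a set-splitting instance, build the game and sample the data. Run the learner and the decoding, aborting if either exceeds its polynomial time bound. Accept if $b$ splits more than $90\%$ of the sets.

Suppose the instance is satisfiable. By Lemmas A.1 and A.2, Assumption 1 holds for every $w$, with inverse-polynomial coefficients. The learner's input has the same law for all $w$. By Lemma A.3 with $\alpha=\delta=1/200$, the expected fraction of unsplit sets is at most $0.08$. By Markov's inequality, we accept with probability at least $0.2$.

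If no vector splits more than $88\%$ of the sets, we never accept. Håstad's theorem now gives $\mathrm{NP}=\mathrm{RP}$.

**Proof of (b).** Play each round as one simultaneous step. Each agent submits an answer and an ordinary move, and agent 1 also submits a jump. The same rule as before determines the edge taken.

An edge to $s'$ with charge $\ell$ has feature $(\mathbf 1_{s'},\ell)/\sqrt3$, padded with zeros to dimension $d=3|S|+N$. This is a linear game with shared parameter $\sqrt3\,(0,w)$ and $\xi_h(V)=\sqrt3\,(V,0)$. A single yes has no effect, so Lemma A.1 still holds. The proof of Lemma A.3 is unchanged.

Under $\mu$, both agents say yes, and agent 1 takes the type-2 jump to a uniformly random vertex of the next layer. This is a Markov product policy, and its trajectories are balanced.

For $h\ge1$, every edge at step $h$ has the feature of some type-2 jump. Indeed, an uncharged edge into $s'$ has the same feature as the jump into $s'$ from a vertex of the same color. At step $0$, unilateral deviations use only ordinary edges, and these have type 2. Each layer has at most $\Delta$ vertices, so each of these features has probability at least $\Delta^{-2}$ under $\mu$. Hence we may take $C_P=\Delta^{-2}$.

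On balanced trajectories, $v(\tau)$ is a sum of $T$ functions of single states. Under $\mu$, these states are independent and uniform on their layers. Each term differs from its mean by at most $\sqrt\Delta$ standard deviations. By Cauchy–Schwarz,
$$(v(\tau)-\mathbb E_\mu v)^2\le T\Delta\,\mathrm{Var}_\mu(v).$$
By (1), we may take $C_R=1/(T\Delta)$. The reduction in (a) now applies.

**Proof of (c).** In the game of (a), add a third agent with zero reward. Replace each yes/no answer and ordinary move of agent 1 by a majority vote of all three agents. The feature remains the indicator of the state and the resulting move.

In the behavior policies, agents 2 and 3 cast opposite votes, so agent 1 decides. Lemma A.2 is therefore unchanged. In $\pi^*$, all three agents vote for the move prescribed to agent 1 in Lemma A.1. No single vote is pivotal, so $\pi^*$ remains a perfect NE.

Suppose at most one agent deviates at each step. Then all voted decisions follow $\pi^*$. No jump occurs, and $b=b'=z$ on accepted coordinates. The trajectory is balanced, so Assumption 2 holds. Lemma A.3 holds with the overwritten agent 2 always voting for the first option, and the reduction applies.

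**Proof of the ETH claim.** Given a 3-CNF formula on $k$ variables, take as ground set the literals and one extra element $\bot$. List the sets $\{x,\neg x\}$ for all variables, and the sets $C\cup\{\bot\}$ for all clauses $C$. This instance is satisfiable exactly when the formula is, and $H=O(k)$.

Take $\alpha=\delta=1/(100J)$. If the formula is satisfiable, Lemma A.3 and a union bound show that the decoding splits every set with probability at least $0.84$. This decides 3-SAT in randomized time $2^{o(k)}$. ∎

**Proof of Corollary 3.2.** Use the games of (a) built from satisfiable instances. Let $\mu^0$ take a type-2 jump to a uniformly random color $t\in\{1,\dots,N\}$ in the first round, and then follow $\mu^1$. Its total charge is $e_t$. Let both behavior policies be $\nu=(1-\epsilon')\mu+\epsilon'\mu^0$, where $\epsilon'=\epsilon/2000$. We may take $B=1$.

Lemma A.2 gives Assumption 1 with coefficients independent of $\epsilon$. Item 2 follows from Proposition 4.1.

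Under $\nu$, total charge $e_t$ has probability $\epsilon'/N$. So some trajectory with this charge satisfies $|v(\tau)-\mathbb E_\nu v|\le\varsigma\sqrt{N/\epsilon'}$. By (2),
$$|g_t|\le\big(\sqrt{N/\epsilon'}+12T^2\Delta\big)\varsigma.$$
Every trajectory has $\|\ell(\tau)\|_1\le2T$. Hence (1) and (2) show that all policies are covered with $C_R\ge\epsilon/\mathrm{poly}(\text{size})$. Item 1 follows from Theorem 5.1 applied to clean data.

For item 3, the attacker draws the hidden mixture components from their conditional law given the data. It replaces each triple involving $\mu^0$ with a fresh triple from the data distribution of (a), provided there are at most $\epsilon m$ such triples. Their expected number is at most $\epsilon m/1000$. So the corrupted data is within total variation $1/1000$ of the data in (a). Lemma A.3 bounds the expected unsplit fraction by $8(0.005+0.006)<0.09$, and the same reduction applies. ∎

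## B Proofs of Proposition 4.1 and Theorem 4.2

Expectations in this section are over a fresh trajectory, with the data fixed. Write $\|X\|_\pi=(\mathbb E_\pi X^2)^{1/2}$ and
$$\bar r=\mathbb E_\mu r(\tau),\qquad\eta=\frac{2\rho}{\sqrt{C_R}},\qquad\bar\gamma=\frac{13d\rho}{\sqrt{C_P}}.$$

**Lemma B.1.** *Let $\mathcal V$ be a fixed class of functions $S\to[-1,1]$ with a sup-norm $\rho$-net of size $\mathcal N$. If $m\ge\widetilde\Omega\big(d(Hd+\log\mathcal N)\rho^{-2}\big)$, the following hold with probability at least $1-\delta$.*

1. *$\theta^*=\widehat\theta+\sum_jc_ju^j$ for some $c$ with $\|c\|\le K$.*
2. *$|\widehat P_hV-P_hV|\le\gamma_h$ for all $h$ and all $V\in\mathcal V$.*
3. *$\mathrm{Var}_\mu(r^j(\tau))\le2\rho^2$. Every covered $\pi$ satisfies $\|r^j(\tau)-\bar r^j\|_\pi\le\eta$ and $\|\gamma_h\|_\pi\le\bar\gamma$.*
4. *$|\widehat r^j-\bar r^j|\le\bar\gamma$. If $\mu$ is Markov, then $\mathbb E_\mu[\sum_{l>h}r_l^j\mid\tau_h]=\phi_h^\top\omega_h^j$ for some vector $\omega_h^j$, and $|f_h^j(\phi)-\phi^\top\omega_h^j|\le\gamma_h$ at all state-action pairs.*

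*Proof.* We apply Lemma D.1 $O(H)$ times and take a union bound.

(1) The Jacobian of $G$ dominates $\Lambda$, so $\|\widehat\theta-\theta^*\|_\Lambda\le\|G(\theta^*)\|_{\Lambda^{-1}}$. The residual $\iota(\bar\sigma(x^\top\theta^*)-y)$ has conditional mean zero on clean data. Its absolute value is at most $\iota+2H\sqrt d$ on all data. Lemma D.1 with covariate $x/(2L)$ gives
$$\|G(\theta^*)\|_{\Lambda^{-1}}\le4\rho(\iota+2H\sqrt d)+2L\rho\|\theta^*\|\le K\rho.$$
Take $c=\Lambda^{1/2}(\theta^*-\widehat\theta)/\rho$.

(2) Use the covariate $\phi_h$ and the residuals $(V(s_{h+1})-P_hV(s_h,a_h))/2$. In the $\Lambda_h$-norm, the regression coefficient differs from $\xi_h(V)$ by at most $8\rho+\rho\|\xi_h(V)\|\le9\sqrt d\,\rho$. Apply Cauchy–Schwarz.

(3) By the matrix bound in Lemma D.1,
$$\mathrm{Var}_\mu(r^j(\tau))\le(u^j)^\top\Sigma^-_{\mu,\mu_{\rm ref}}u^j\le2\|u^j\|_\Lambda^2=2\rho^2.$$
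By (1), every covered $\pi$ and every $v\in\mathbb R^p$ satisfy
$$\|v(\tau)-\mathbb E_\mu v\|_\pi^2\le2\,\mathrm{Var}_\mu(v)/C_R.\tag{5}$$
Taking $v=u^j$ gives the bound $\eta$. The bound $\bar\gamma$ follows from $\mathrm{tr}(\Sigma_\pi(h)\Lambda_h^{-1})\le2d/C_P$.

(4) Let $v$ range over the ball of radius $1/(2L)$. The resulting residual classes have $\rho$-nets of log-size $O(p\log(2/\rho))$. For the mean, use the covariate $1$ and the residuals $v(\tau)-\mathbb E_\mu v$. The error is at most $4\sqrt2\rho\le\bar\gamma$.

For Markov $\mu$, let $\omega_h(v)$ be $\xi_h$ applied to the step-$(h+1)$ value function of $\mu$ under reward $v$. Then $\|\omega_h(v)\|\le\sqrt d/2$. Argue as in (2), with the residuals $\sum_{l>h}\phi_l^\top v_l-\phi_h^\top\omega_h(v)$. Clipping does not increase the error, since the target lies in $[-1/2,1/2]$. ∎

Call functions $Z_h(\tau_h)\in\mathbb R^p$ a *decomposition* if both of the following hold:

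- $\mathbb E_\pi[r(\tau)-\sum_hZ_h]$ does not depend on $\pi$;
- $|\mathbb E_\pi[\sum_{l\ge h}Z_l^j\mid\tau_h]|\le1$ for all $\pi$, $j$, $h$ and $\tau_h$.

**Lemma B.2.** *Assume the conclusions of Lemma B.1, with $\mathcal V$ containing every function $V_{h+1}(\tau_h,\cdot)/M$ used for either agent. Suppose $\Gamma_h\ge K\|Z_h\|$ for some decomposition $Z$. Then*
$$\mathrm{Gap}(\widehat\pi)\le4\max_\pi\ \mathbb E_\pi\sum_h(\Gamma_h+M\gamma_h),$$
*where $\pi$ ranges over unilateral deviations from $\pi^*$. If $\Gamma_h$ depends only on $(s_h,a_h)$, Markov deviations suffice.*

*Proof.* Define the history-dependent reward $R'_h=\phi_h^\top\widehat\theta_h+\langle c,Z_h\rangle$. Denote its value functions by $V'^\pi_h$ and $Q'^\pi_h$. Its expected return differs from the true one by a constant independent of the policy. It therefore has the same equilibria and gaps. Since $L\|\widehat\theta\|\le H\sqrt d+K/2\le K$, we have $|Q'^\pi_h|\le K+K\sqrt p\le M$.

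Put $\beta_h=\Gamma_h+M\gamma_h$. The argument of the clip in Algorithm 1 lies in the interval
$$\big[R'_h+P_hV_{h+1}-2\beta_h,\ \ R'_h+P_hV_{h+1}\big].\tag{6}$$

Let $\pi=(\widehat\pi_1,\pi_2)$ with $\pi_2$ arbitrary. If $V_{h+1}\le V'^\pi_{h+1}$, then (6) and $Q'^\pi_h\ge-M$ give $Q_h\le Q'^\pi_h$. The maximin property then gives $V_h\le V'^\pi_h$. By induction,
$$V_0(s_0)\le\min_{\pi_2}V_0'^{\,\widehat\pi_1,\pi_2}(s_0).$$

Next let $\pi=(\pi_1^*,\pi_2)$, where $\pi_2$ minimizes $Q_h$ against $\pi_1^*$ at each history. Then $V_h\ge\mathbb E_{a_h\sim\pi}Q_h$. By backward induction and (6),
$$Q_h\ge Q'^\pi_h-2\,\mathbb E_\pi\Big[\sum_{l\ge h}\beta_l\,\Big|\,\tau_h\Big].$$
Clipping preserves this inequality, because the right side is at most $M$. Since $\pi^*$ is an NE, $V'^\pi_0(s_0)\ge V_0'^{\,\pi^*}(s_0)$.

Thus $\widehat\pi_1$ guarantees the value of the game up to $2\,\mathbb E_\pi\sum_h\beta_h$. Adding the symmetric bound for agent 2 proves the lemma. If $\Gamma_h$ depends only on $(s_h,a_h)$, then so does $Q_h$, and $\pi_2$ can be chosen Markov. ∎

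**Proof of Proposition 4.1.** Take $\mathcal V=[-1,1]^S$, so that $\log\mathcal N=O(|S|\log(2/\rho))$. Let $Z_{H-1}=r(\tau)-\widehat r$, and let $Z_h=0$ for $h<H-1$. This is a decomposition. Every covered $\pi$ satisfies $\|Z^j_{H-1}\|_\pi\le\eta+\bar\gamma$. Lemma B.2 gives $\mathrm{Gap}(\widehat\pi)=O\big(K\sqrt p\,(\eta+H\bar\gamma)\big)=O(\mathcal C\rho)$. ∎

**Proof of Theorem 4.2.**

*Gap.* Let $Z_h=r_h+f_h(\phi_h)-f_{h-1}(\phi_{h-1})$. Since $f_{H-1}=0$,
$$\sum_{l\ge h}Z_l=\sum_{l\ge h}r_l-f_{h-1}(\phi_{h-1}),$$
so $Z$ is a decomposition. Define
$$I_h^j=\phi_h^\top(u_h^j+\omega_h^j)-\phi_{h-1}^\top\omega_{h-1}^j,$$
where the last term is read as $\bar r^j$ when $h=0$.

Under $\mu$, these are the increments of the Doob martingale of $r^j(\tau)$. Each has mean zero and variance at most $2\rho^2$. With step-wise features, each $I_h^j$ is itself an affine function of $\Phi(\tau)$. So (5) applies to it, and $\|I_h^j\|_\pi\le\eta$ for every covered $\pi$.

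Lemma B.1(4) now gives $\|Z_h^j\|_\pi\le\eta+2\bar\gamma$. By Lemma B.2,
$$\mathrm{Gap}(\widehat\pi)=O\big(HK\sqrt p\,(\eta+\bar\gamma)\big)=O(\mathcal C\rho).$$

*Running time.* By backward induction, $V_{h+1}(\tau_h,\cdot)$ depends on $\tau_h$ only through $f_h(\phi_h)$. The regression term in $Q_h$ therefore equals $F_h(\phi_h)$, where
$$F_h(y)=\frac1m\sum_k\big(y^\top\Lambda_h^{-1}\phi_h^k\big)\ \mathrm{val}_a\,\mathrm{Clip}_M\big(\alpha_{k,a}-K\|z_{k,a}-f_h(y)\|\big).\tag{7}$$
Here $z_{k,a}$ is the value of $r_{h+1}+f_{h+1}$ at $(s^k_{h+1},a)$. The number $\alpha_{k,a}$ is the value of $\phi^\top\widehat\theta_{h+1}+F_{h+1}(\phi)-M\gamma_{h+1}$ at the same pair.

Each step requires $m|A|$ evaluations of (7), and each evaluation solves $m$ matrix games. Acting at a new state requires $|A|$ evaluations and one more matrix game.

*Sample size.* Taking $\mathcal V=[-1,1]^S$ gives the second term in the minimum. For the first term we use Maurey's sampling argument (Pisier, 1981).

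Each summand in (7) is bounded by $M\rho^{-2}$ on the unit ball. Apart from the $pd$ coefficients of $f_h$, it has $O(d+p|A|)$ parameters. The parameter magnitudes, and the Lipschitz constants in both $y$ and the parameters, are at most $\mathrm{poly}(K,p,1/\rho)$ for every dataset. These bounds do not compound over steps, because $F_{h+1}$ enters only through the numbers $\alpha_{k,a}$, and $|F_{h+1}|\le M\rho^{-2}$.

Draw $m_0=\widetilde O(d\rho^{-6})$ summands at random. By Hoeffding's inequality on a net of the unit ball, with positive probability their average is uniformly within $\rho M/4$ of $F_h$.

Both $\mathrm{val}$ and $\mathrm{Clip}$ are nonexpansive in the sup norm. So every function $V_h(\tau_{h-1},\cdot)/M$ that can arise, from any dataset, is within $\rho/4$ of a fixed Lipschitz family with $O(m_0(d+p|A|)+pd+d^2)$ bounded parameters. The class of all such functions has $\log\mathcal N=\widetilde O(Hd^2|A|\rho^{-6})$. Lemma B.1 gives the first term in the minimum. ∎

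**Remark 5.** Theorem 4.2 also holds if only Markov deviations are assumed covered. Any deviation induces the same law of $(s_{h-1},a_{h-1},s_h)$ as some Markov deviation. Condition on these variables and on the deviator's action at step $h$. The second moment of $I_h^j$ is then a variance plus a squared mean. It is at most the sum of the second moments under three rules that depend only on $s_h$: maximize the variance, maximize the mean, and minimize the mean. Hence $\|I_h^j\|_\pi^2\le3\eta^2$. The bound on $\gamma_h$ uses only one-step marginals.

## C Proof of Theorem 5.1

*Sample size and running time.* The functions $W_h^j$ and $V_h$ are determined by $p+1$ vectors in $\mathbb R^d$ and the matrix $\Lambda_h^{-1/2}$. The parameter magnitudes and Lipschitz constants are at most $\mathrm{poly}(K,p,1/\rho)$. So one class with $\log\mathcal N=\widetilde O(Hd^2)$ contains all possible $W_h^j$ and $V_h/M$, and Lemma B.1 applies. These functions are needed only at sampled states, which takes $O(Hpm)$ matrix games.

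*The penalty is valid.* Let $Z_h=r_h+P_hW_{h+1}-W_h(s_h)$. Under any policy,
$$\mathbb E\Big[\sum_{l\ge h}Z_l\,\Big|\,\tau_h\Big]=\mathbb E\Big[\sum_{l\ge h}r_l\,\Big|\,\tau_h\Big]-W_h(s_h).$$
So $Z$ is a decomposition. By Lemma B.1(2),
$$K\|Z_h\|\le\Gamma_h\le K\|Z_h\|+2K\sqrt p\,\gamma_h.\tag{8}$$

*The penalty is small.* Fix $j$. Let $\pi^+=(\pi_1^+,\pi_2^*)$, where $\pi_1^+$ best responds to $\pi_2^*$ in each matrix game defining $W^j$. Define $\pi^-=(\pi_1^*,\pi_2^-)$ symmetrically. The value of each matrix game lies between its payoffs under $\pi^-$ and $\pi^+$. Backward induction with Lemma B.1(2) gives
$$\mathbb E_{\pi^-}\Big[\sum_{l\ge h}(r_l^j-\gamma_l)\,\Big|\,s_h\Big]\le W_h^j(s_h)\le\mathbb E_{\pi^+}\Big[\sum_{l\ge h}(r_l^j+\gamma_l)\,\Big|\,s_h\Big].\tag{9}$$
Clipping preserves both inductive bounds. Indeed, given any $(s_h,a_h)$, the lower bound is at most $1/2$ and the upper bound is at least $-1/2$.

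Let $\pi$ be a Markov unilateral deviation, and put
$$X_h=\sum_{l<h}r_l^j+W_h^j(s_h)-\bar r^j.$$
Let $\nu^\pm$ follow $\pi$ before step $h$ and $\pi^\pm$ from step $h$ on. By (9), $X_h$ lies between the two variables
$$\mathbb E_{\nu^\pm}\Big[r^j(\tau)-\bar r^j\pm\sum_{l\ge h}\gamma_l\ \Big|\ \tau_{h-1},s_h\Big].$$

By Assumption 2, both $\nu^+$ and $\nu^-$ are covered. They induce the same law of $(\tau_{h-1},s_h)$ as $\pi$. Jensen's inequality and Lemma B.1(3) give
$$\|X_h\|_\pi\le2(\eta+H\bar\gamma)\qquad\text{for }0\le h\le H.\tag{10}$$

Since $Z_h^j=\mathbb E[X_{h+1}\mid\tau_h]-X_h$, we get $\|Z_h^j\|_\pi\le4(\eta+H\bar\gamma)$. By (8) and Lemma B.2,
$$\mathrm{Gap}(\widehat\pi)=O\big(HK\sqrt p\,(\eta+H\bar\gamma)\big)=O(\mathcal C\rho).\qquad∎$$

**Proof of Remark 4.** Following $\pi^*$ and then a unilateral deviation is itself a unilateral deviation. So, under Assumption 1 alone, (10) holds with $\pi^*$ in place of $\pi$.

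Let $U_h$ be the value function of a Markov deviation $\pi$ for probe $j$. Define $X'_h$ as $X_h$, with $U_h$ in place of $W_h^j$. Coverage and Jensen's inequality give $\|X'_h\|_{\pi^*}\le\eta$ and $\|X'_h\|_\pi\le\eta$. The difference $X_h-X'_h$ depends only on $s_h$. Hence
$$\|X_h\|_\pi\le\eta+\sqrt\kappa\,\|X_h-X'_h\|_{\pi^*}\le4\sqrt\kappa\,(\eta+H\bar\gamma).$$
This replaces (10), and the rest of the proof is unchanged. ∎

## D Technical Results

The following lemma is uniform over the residuals. It therefore allows regression targets that depend on the data and on the attack.

**Lemma D.1.** *Let $O_1,\dots,O_m$ be an $\epsilon$-corruption of an i.i.d. sample. Let $x(O)\in\mathbb R^q$ satisfy $\|x\|\le1$ everywhere. Let $\mathcal E$ be a class of functions with $|e|\le1$ everywhere and $\mathbb E[xe]=0$ under the clean law. Suppose $\mathcal E$ contains a sup-norm $\rho$-net of size $\mathcal N$. Put*
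$$\Sigma_\rho=\mathbb E[xx^\top]+\rho^2I,\qquad\widehat\Sigma=\frac1m\sum_kx(O_k)x(O_k)^\top+\rho^2I.$$
*If $4\epsilon\le\rho^2\le1$ and $m\ge c_0\,q\rho^{-2}\log(2q\mathcal N/\delta)$ for a sufficiently large constant $c_0$, then with probability at least $1-\delta$,*
$$\tfrac12\Sigma_\rho\preceq\widehat\Sigma\preceq2\Sigma_\rho,\qquad\sup_{e\in\mathcal E}\Big\|\frac1m\sum_kx(O_k)e(O_k)\Big\|_{\widehat\Sigma^{-1}}\le4\rho.$$

*Proof.* Let $\widetilde\Sigma$ be the version of $\widehat\Sigma$ computed from the clean sample. The matrix $\Sigma_\rho^{-1/2}xx^\top\Sigma_\rho^{-1/2}$ has norm at most $\rho^{-2}$, and so does its second moment. The matrix Bernstein inequality (Tropp, 2012) gives
$$\tfrac34\Sigma_\rho\preceq\widetilde\Sigma\preceq\tfrac54\Sigma_\rho,$$
except with probability $2q\,e^{-\Omega(m\rho^2)}$. Also $\|\widehat\Sigma-\widetilde\Sigma\|\le\epsilon\le\rho^2/4$. This proves the first claim.

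Fix $e$ in the net. On clean data, $\Sigma_\rho^{-1/2}xe$ has mean zero, norm at most $1/\rho$, and expected squared norm at most $q$. By the Bernstein inequality in Hilbert space (Pinelis, 1994), its sample average has norm at most $\rho$, except with probability $2e^{-\Omega(m\rho^2/q)}$. Take a union bound over the net.

Replacing a net element by a function within distance $\rho$ changes the clean average of $xe$ by at most $\rho$ in the $\widetilde\Sigma^{-1}$-norm, by Cauchy–Schwarz. So for every $e\in\mathcal E$, the clean average has $\widehat\Sigma^{-1}$-norm at most
$$\sqrt2\,\big(1+\sqrt{5/4}\big)\rho\le3\rho.$$
Corruption changes the average by at most $2\epsilon$ in Euclidean norm. This is at most $2\epsilon/\rho\le\rho/2$ in the $\widehat\Sigma^{-1}$-norm, which proves the second claim. ∎
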